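# WHEN THE GAME MOVES: LOGARITHMIC NASH-VALUE REGRET PER CHANGE IN BANDIT MATRIX GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fast rates for Nash-value regret under informed-bandit feedback are known when the payoff matrix never changes: $O(\log T\log\log T)$ at fixed confidence for square games with a unique, fully mixed equilibrium, and $O(\log^2T)$ for arbitrary games. We let the adversary change the matrix. For games with a fully mixed maximin row strategy, which may be rectangular and have many equilibria, Pooled Value Forecasting (PVF) has regret $O(S\log(eT/S))$ over $S$ stationary pieces and $\widetilde O(1+T^{1/3}V^{2/3})$ under total variation $V$. Corruption and $\log(1/\delta)$ enter additively, and the constants are polynomial in a condition number. The first rate is optimal, and the second is optimal up to logarithms. The learner needs either the condition number or a budget for change; with neither, it loses an arbitrarily small power. On a fixed game the bound is $O(\log T+\log(1/\delta))$ without instance knowledge. For arbitrary games that share an unknown optimal support, we obtain $O(S\log^2T)$ and show that the second logarithm is needed for high-probability guarantees.

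## 1 INTRODUCTION

Suppose a learner repeatedly plays a zero-sum game that it does not know, and that the game itself can change. An adversary sees the learner's mixed strategy, then picks the current matrix and a column. The learner is told the column and one noisy payoff. It is not told when the matrix changes.

Our question is whether the learner can still collect the sum of the game values up to a logarithmic loss. For a fixed matrix it nearly can. The IC-RF algorithm of Anonymous (2026) has regret $O(\log T\,\{\log(1/\delta)+\log\log T\})$ with probability $1-\delta$ on square games with a unique, fully mixed equilibrium. Y. Zhang (2026) proves expected regret $O(\log^2T)$ on every fixed game.

Bandit theory suggests that these rates should not survive a change. With a single column, a bounded number of changes already forces regret of order $\sqrt T$, even when the gaps are constant (Garivier & Moulines, 2011). The learner must keep paying to check rows that it would rather not play.

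A fully mixed strategy checks every row for free, but another obstacle remains. Both fast algorithms adjust their strategy inside a region sized by confidence intervals. A change of size $\varepsilon$ takes about $\varepsilon^{-2}$ rounds to detect. If it moves the equilibrium out of that region, it can cost order $\varepsilon$ in each of those rounds. The learner must therefore respond to changes that it cannot yet detect.

PVF does so without confidence regions or change tests. It weights forecasters of the current game by their accuracy and by the regret they attribute to the learner. Its analysis rests on one inequality: some strategy makes the average attributed regret *quadratic* in the forecasters' disagreement on the columns being played.

There are three main results.

1. *Fast rates in changing games.* Theorem 1 bounds regret by the description length of any nearby sequence of well-conditioned games with fully mixed maximin strategies. Its fixed-game case strengthens the IC-RF regret theorem in the horizon, the confidence level and the class of games.
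2. *Arbitrary supports.* Theorem 2 covers sequences of arbitrary games whose maximin strategies share an unknown support, at the cost of one more logarithm.
3. *Lower bounds.* With a bounded number of switches, the optimal high-probability rate is $\log T$ for full support and $\log^2T$ for an unknown common support. It is at least $\sqrt T$ if a new row can enter the support (Theorem 3).

## 2 RELATED WORK

**Fast Nash-value regret.** O'Donoghue et al. (2021) give square-root regret for a fixed matrix. Maiti et al. (2026) obtain polylogarithmic regret with full-matrix feedback, and with bandit feedback in $2\times2$ games. Ito et al. (2026) obtain logarithmic regret against the pure maximin value. The closest results are those of Anonymous (2026) and Y. Zhang (2026). From this line of work we take the principle that an opponent who leaves equilibrium creates a surplus. Paying for each phase with the surplus of the previous one is the ledger idea of IC-RF. All of these papers assume a fixed matrix.

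**Changing environments.** Nonstationary bandits have rates of order $\sqrt{ST}$ and $T^{2/3}V^{1/3}$, up to logarithms (Auer et al., 2002; Besbes et al., 2014). M. Zhang et al. (2022) use the sum of per-round values as a benchmark for time-varying games with gradient feedback. The rate $T^{1/3}V^{2/3}$ is known for exp-concave losses (Baby & Wang, 2021), and our partition into slowly varying intervals follows that work. Our payoffs are bilinear, so the curvature has to come from the game.

**Optimistic aggregation.** Rewarding a model for predicting a high value is due to T. Zhang (2022). Foster et al. (2023) combine such weights with a minimax decision rule, and Liu et al. (2025) treat partly adversarial environments. We also use a prior over partitions (Willems, 1996), projected gradient ascent (Zinkevich, 2003), and weights tilted by learning rates (Koolen & van Erven, 2015). The main new ingredient is Lemma 4, which lets the minimax step succeed at a constant learning rate with no per-round loss.

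## 3 SETTING

**Interaction and feedback.** There are $n\ge2$ rows, $m\ge1$ columns and $T\ge2$ rounds. In round $t$ the learner publishes $p_t\in\Delta_n$. Knowing $p_t$ and the past, the adversary chooses $A_t\in[0,1]^{n\times m}$ and a column $j_t$. The learner draws $i_t\sim p_t$ and observes $j_t$ and a payoff $Y_t\in[0,1]$. Given everything that precedes it, $Y_t$ has mean $(A_t)_{i_tj_t}$.

**Performance measure.** For a game $B$, let $v(B)=\max_p\min_jp^\top B_{:j}$ and $r_B(p,j)=v(B)-p^\top B_{:j}$. The Nash-value regret is
$$R_t=\sum_{s\le t}r_{A_s}(p_s,j_s).$$
For a constant sequence this is the regret of Anonymous (2026). We write $\|B\|_{\max}$ for the largest absolute entry of $B$.

**Instance class.** For a nonempty set $U$ of rows, let $B^U$ be the submatrix on those rows, with each column centered by subtracting its mean. Call $B$ *$\gamma$-conditioned on $U$* if every nonzero singular value of every column submatrix of $B^U$ is at least $1/\gamma$. Zero singular values are allowed. Throughout, $\gamma\ge\gamma_0:=\max\{n,m,100\}$.

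**Definition 1.** The class $\mathcal G_\gamma$ consists of the games in $[0,1]^{n\times m}$ that are $\gamma$-conditioned on $[n]$ and have a maximin strategy with all entries at least $1/\gamma$. For nonempty $I\subseteq[n]$, the class $\mathcal G_\gamma(I)$ consists of the games that are $\gamma$-conditioned on every $U$ and have a maximin strategy that is at least $1/\gamma$ on $I$ and zero elsewhere.

**Amount of change.** Put $\sigma_L=\sqrt{\log(eL)/L}$. An interval of $L$ rounds is *calm* for a sequence $B_{1:T}$ if the increments $\|B_{t+1}-B_t\|_{\max}$ inside it sum to at most $\sigma_L$. Let $\mathcal C(B_{1:T})$ be the minimum of $\sum\log(eL)$ over partitions of $[T]$ into calm intervals, with one term per interval. It is at least $\log(eT)$. Our bounds depend on
$$\Lambda=nm\,\mathcal C(B_{1:T})+\sum_{t\le T}\|A_t-B_t\|_{\max}+\log\frac1\delta .\tag{1}$$
Only the comparator $B_{1:T}$ must lie in the instance class, and it may be chosen in hindsight. The middle term accounts for corruption.

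## 4 METHOD

### 4.1 Forecasters

For a class $\mathcal G$ of games, fix a finite $T^{-2}$-net $\mathcal N\subseteq\mathcal G$ in the max norm. A *block* is a length $L$ together with a matrix $Z\in\{0,1/L,\dots,1\}^{n\times m}$ whose *cell* $\{B\in\mathcal N:\|B-Z\|_{\max}\le3\sigma_L\}$ is nonempty. A *forecaster* $h$ for $\mathcal G$ is a list of blocks of total length $T$. Its prior probability $\pi_h$ is proportional to
$$\prod_{\text{blocks}}\frac{1}{L(L+1)^{nm+1}}.\tag{2}$$

During a block, let $\mathcal P$ be the convex hull of the points $(B,v(B))$ with $B$ in the cell. The forecaster starts at a fixed point of $\mathcal P$ and updates by Euclidean projection:
$$z_{t+1}=\Pi_{\mathcal P}\big(z_t+\sigma_L^2\nabla_t\big),\qquad\nabla_t=(-p_te_{j_t}^\top,\,1).$$
Its forecast in round $t$ is the least-norm probability vector on the cell with barycenter $z_t$. Writing $\mathbb E_h$ for expectation under this forecast, its *claimed regret* is
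$$r_{h,t}=\mathbb E_h\,r_B(p_t,j_t)=\langle z_t,\nabla_t\rangle .$$

### 4.2 Pools and the decision rule

Each forecaster has a weight $w_h>0$ and a rate $\eta_h\le1/100$. A *pool* is a set of forecasters. There are at most $N$ pools, and they may overlap. Let $\mathbb E_c$ denote drawing $h$ from pool $c$ in proportion to its weight, then drawing $B$ from its forecast.

Let $M$ be the average over pools of $\mathbb E_cB$, and define the convex functions
$$\Psi_j(p)=\sum_c\mathbb E_c\Big[\eta_hr_B(p,j)+4\eta_h^2r_B(p,j)^2-\frac1{64N}\sum_ip_i(B_{ij}-M_{ij})^2\Big].\tag{3}$$
The learner publishes the least-norm minimizer of $\max_j\Psi_j$ over $\Delta_n$. After the round, forecaster $h$ has excess loss
$$\ell_{h,t}=\mathbb E_h(Y_t-B_{i_tj_t})^2-(Y_t-M_{i_tj_t})^2 .$$
We fix $\lambda=1/16$.

### 4.3 Complete algorithm

Phase $k$ guesses a condition number $\gamma_k$. *Lead* forecasters use this guess, and *reserve* forecasters limit the damage when it is too small. A phase ends when the lead weight has collapsed. Once the threshold is large enough, this happens only if the guess is too small or the learner has earned enough to pay for the next phase.

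**Algorithm 1** PVF. Inputs: $T$, a budget $K\ge1$, and $\alpha\in(0,1]$.

All forecasters run from round 1. For phases $k=1,2,\dots$:

1. Set $\gamma_k=2^{\alpha k}\gamma_0$. For $l=0,\dots,\lceil\log_2T\rceil$, give each forecaster for $\mathcal G_{2^l\gamma_k}$ the weight $2^{-l}\pi_h$.
2. Level $l=0$ is the lead, with rate $\gamma_k^{-20}$. Each level $l\ge1$ is a reserve, with rate $(2^l\gamma_k)^{-26}$.
3. Use $N=2$ pools: the lead, with total weight $W$, and all levels together, with total weight $\overline W$.
4. In each round, play by (3) and multiply every $w_h$ by $\exp(\eta_hr_{h,t}-\lambda\ell_{h,t})$. End the phase once $W\le\exp(-2^kK)$.

If $\gamma$ is known, set $\gamma_1=\gamma$ and never end the first phase. Appendix E gives the variant for an unknown support.

### 4.4 Theoretical results and scope

**Theorem 1 (Regret in changing games).** *Fix any adversary and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\gamma\ge\gamma_0$ and all sequences $B_{1:T}$ in $\mathcal G_\gamma$, PVF satisfies*
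$$\max_{t\le T}R_t\le c_\alpha\,\gamma^{27+1/\alpha}\,(K+\Lambda)\Big(1+\frac\Lambda K\Big)^{20\alpha},$$
*where $c_\alpha$ depends only on $\alpha$. The variant that is given $\gamma$ satisfies $\max_tR_t\le19\gamma^{20}\Lambda$ for all sequences in $\mathcal G_\gamma$, with the same probability.*

For a square game $A$ with a unique, fully mixed equilibrium $(x^\star,y^\star)$, the IC-RF bound uses $\rho=\min_ix_i^\star$, $\tau=\min_jy_j^\star$ and a condition number $\kappa$. The last is the largest absolute row sum in the inverses of $\left[\begin{smallmatrix}A&-\mathbf 1\\\mathbf 1^\top&0\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}A^\top&-\mathbf 1\\\mathbf 1^\top&0\end{smallmatrix}\right]$, which exist (Anonymous, 2026, Proposition 1).

**Proposition 1 (Scope of the definitions).**

(a) *Every game with a fully mixed maximin strategy lies in some $\mathcal G_\gamma$. Every game lies in some $\mathcal G_\gamma(I)$.*

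(b) *A square game with a unique, fully mixed equilibrium lies in $\mathcal G_\gamma$ for $\gamma=\max\{100,1/\rho,2\kappa/\tau\}$.*

(c) *If $B_{1:T}$ has at most $S\le T$ constant pieces and $\sum_t\|B_{t+1}-B_t\|_{\max}\le V$, then*
$$\mathcal C(B_{1:T})\le\overline{\mathcal C}:=\min\Big\{S\log\frac{eT}S,\ \log(eT)+2T^{1/3}V^{2/3}\log^{2/3}(eT)\Big\}.$$

**Corollary 1.** *Suppose $\sum_t\|A_t-B_t\|_{\max}\le C$ for a sequence in $\mathcal G_\gamma$ as in (c). Put $\overline\Lambda=nm\overline{\mathcal C}+C+\log(1/\delta)$, and let $\epsilon\in(0,1]$. Each bound below holds with probability at least $1-\delta$.*

| The learner knows | Tuning | Bound on $\max_tR_t$ |
|---|---|---|
| $\gamma$ | one phase | $19\gamma^{20}\,\overline\Lambda$ |
| $\overline\Lambda$ | $K=\overline\Lambda$, $\alpha=1$ | $O(\gamma^{28}\,\overline\Lambda)$ |
| neither | $K=\log(eT)$, $\alpha=\epsilon/20$ | $O_\epsilon\big(\gamma^{27+20/\epsilon}\,\overline\Lambda\,(\overline\Lambda/\log(eT))^\epsilon\big)$ |

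For a fixed game, $\overline\Lambda$ depends only on $n,m,T,\delta$. The second line therefore gives
$$R_T=O\big(\gamma^{28}\{nm\log T+\log(1/\delta)\}\big)$$
from the same inputs that IC-RF receives. The product of logarithms becomes a sum. The constant stays polynomial by Proposition 1(b), and the game need not be square, have a unique equilibrium, or use every column.

**Theorem 2 (Unknown common support).** *Given $T$, $K\ge1$ and $\gamma\ge\max\{\gamma_0,2^n\}$, there is a learner with the following property for every adversary and $\delta$. With probability at least $1-\delta$, if some $I$ and some sequence in $\mathcal G_\gamma(I)$ have $\Lambda\le K$, then*
$$\max_{t\le T}R_t\le103\,\gamma^{23}K\log(1+T).$$

At $\delta=1/T$ this is $O(S\log^2T)$ for $S$ pieces. To dispense with instance knowledge, take any $\omega(T)\ge1$ tending to infinity, and set $\gamma=\max\{\gamma_0,2^n,\omega^{1/24}\}$ and $K=\omega^{1/24}\log(eT)$. The regret is then $O(\omega(T)\log^2T)$ for any fixed number of switches within any finite list of games with a common maximin support. Part (b) below shows that $\omega$ cannot be removed.

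**Theorem 3 (Lower bounds).** *There is a universal $c>0$ for which the following hold.*

(a) *Let $1\le S\le T$ and $0<V\le T$, and consider $2\times2$ games in $\mathcal G_{100}$. Every learner can be forced to have $\mathbb ER_T\ge cS\log(eT/S)$ with $S$ pieces, and $\mathbb ER_T\ge cT^{1/3}V^{2/3}$ with total variation at most $V$.*

(b) *Suppose that, for every pair of $2\times2$ games with unique, fully mixed equilibria and all large $T$, a learner has $\mathbb P(R_T>\sqrt T)\le1/T$ against every adversary that switches once from the first game to the second. Then $\mathbb ER_T/\log^2T\to\infty$ for some fixed game and opponent. If the hypothesis is imposed only on pairs in $\mathcal G_{100}$, then $\mathbb ER_T\ge c\log^2T$ for large $T$ on a fixed game in $\mathcal G_{100}(\{1\})$.*

(c) *If $v(A)<1$ and $A$ has no fully mixed maximin strategy, there are a game $A'$ and $c_A>0$ such that at most one switch from $A$ to $A'$ can force $\mathbb ER_T\ge c_A\sqrt T$ on every learner.*

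## 5 CONCLUSION

Fast Nash-value regret does not require a fixed game. When every row is used at equilibrium, each change costs a logarithm, and drift costs what it does under exp-concave losses. An unknown common support costs one more logarithm, while a row entering the support can cost $\sqrt T$.

**Limitations.** The results are statistical. Unlike IC-RF, PVF does not run in polynomial time. Its constants are far too large for practice, and we report no experiments. We do not know the best power of $\gamma$, or whether the loss $\epsilon$ in Corollary 1 is necessary. On a fixed game with no fully mixed maximin strategy, Theorem 2 does not improve the rate of Y. Zhang (2026); its gain is that the game may change.

## REFERENCES

Anonymous. When less is more: Polylogarithmic Nash-value regret in bandit matrix games. Submission to ICLR 2027, 2026.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

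D. Baby and Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. *COLT*, 2021.

A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.*, 1990.

O. Besbes, Y. Gur, and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*, 2014.

D. Foster, N. Golowich, J. Qian, A. Rakhlin, and A. Sekhari. Model-free reinforcement learning with the decision-estimation coefficient. *NeurIPS*, 2023.

A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.

R. Gill and B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

A. Goldman and A. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, 1956.

S. Ito, H. Luo, A. Maiti, T. Tsuchiya, and Y. Wu. Adversarial learning in games with bandit feedback: Logarithmic pure-strategy maximin regret. *COLT*, 2026.

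W. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.

H. Liu, C.-Y. Wei, and J. Zimmert. Decision making in hybrid environments: A model aggregation approach. arXiv:2502.05974, 2025.

A. Maiti, K. Jamieson, and L. Ratliff. On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback. In *Algorithmic Game Theory*, LNCS 15953, 2026.

B. O'Donoghue, T. Lattimore, and I. Osband. Matrix games with bandit feedback. *UAI*, 2021.

R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, 1969.

M. Wei. On stable perturbations of the stiffly weighted pseudoinverse and weighted least squares problem. *J. Comput. Math.*, 2005.

F. Willems. Coding for a binary independent piecewise-identically-distributed source. *IEEE Trans. Inf. Theory*, 1996.

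M. Zhang, P. Zhao, H. Luo, and Z.-H. Zhou. No-regret learning in time-varying zero-sum games. *ICML*, 2022.

T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.*, 2022.

Y. Zhang. Polylogarithmic Nash regret in matrix games with bandit feedback. arXiv:2609.34812, 2026.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

# APPENDIX

## A PROOF OF THEOREM 1

The proof assembles lemmas from Appendices B–D. It uses Ville's inequality: a nonnegative supermartingale started at $a$ ever exceeds $b$ with probability at most $a/b$.

**The good event.** Condition on the start of phase $k$, and let $w_h^0$ be the initial weights. By Lemmas 1, 2 and 6, the processes
$$W\overline W\qquad\text{and}\qquad\sum_hw_h^0\exp\Big(\lambda\sum_t(\ell_{h,t}-2a_{h,t})\Big)$$
are supermartingales started below 2. Here $a_{h,t}=\mathbb E_h\|A_t-B\|_{\max}^2$, and $t$ runs over the phase so far. With probability at least $1-\delta$, both stay at most $2^{k+2}/\delta$ in every phase $k$. Work on this event, which does not depend on $\gamma$ or $B_{1:T}$. Since $nm\,\mathcal C\ge2$, we have $\log(2^{k+2}/\delta)\le k+\Lambda$.

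We may assume $\gamma\le T$, because $R_t\le T$. Let $l\ge0$ be the least level with $2^l\gamma_k\ge\gamma$, and let $h$ be the forecaster at that level supplied by Lemma 5. Then $\log(1/w_h^0)\le3\Lambda+l$ and $2\lambda\sum_ta_{h,t}\le9\Lambda$. The second supermartingale gives $\lambda\sum_t\ell_{h,t}\le13\Lambda+l+k$. By the weight update,
$$\eta_h\sum_tr_{h,t}\le\log w_h+16\Lambda+2l+k .$$
True regret exceeds claimed regret by at most $75\Lambda\le\Lambda/\eta_h$. So the regret of any prefix of the phase is at most
$$\eta_h^{-1}\big(\log w_h+17\Lambda+2l+k\big).\tag{4}$$

**Phases with $\gamma_k<\gamma$.** One round changes $\log W$ by at most 1, so $\log W\ge-2^kK-1$ throughout the phase. Hence $\log w_h\le\log\overline W\le2^kK+1+k+\Lambda$. Also $2^l\gamma_k<2\gamma$ and $2l\le\gamma$. Thus (4) is at most $(2\gamma)^{27}2^k(K+\Lambda)$. These phases have $2^k<\gamma^{1/\alpha}$, so together they cost at most
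$$2^{28}\gamma^{27+1/\alpha}(K+\Lambda).\tag{5}$$

**Phases with $\gamma_k\ge\gamma$.** Now $l=0$ and $w_h\le W$. Since $W^2\le W\overline W$, we have $\log W\le k+\Lambda$. Every prefix therefore costs at most
$$D_k=\gamma_k^{20}(18\Lambda+2k).$$
Taking $k=1$ and using $\Lambda\ge2$ proves the claim for known $\gamma$. By (4) and the stopping rule, a completed phase costs at most $\gamma_k^{20}(17\Lambda+k-2^kK)$.

**The ledger.** Let $k_*$ be the least $k\ge31$ with $\gamma_k\ge\gamma$ and $2^kK\ge2^{26}\Lambda$. For $k\ge k_*$,
$$2^kK\ge2^{25}(\Lambda+k)\ge17\Lambda+k+2^{20}(18\Lambda+2k+2).$$
Since $\gamma_{k+1}\le2\gamma_k$, a completed phase $k\ge k_*$ costs at most $-D_{k+1}$. At any time, the phases from $k_*$ onward have therefore cost at most $D_{k_*}$ in total.

Put $u=1+\Lambda/K$. Minimality gives $2^{k_*}\le2^{31}(\gamma/\gamma_0)^{1/\alpha}u$. Hence $\gamma_{k_*}\le2^{31}\gamma u^\alpha$ and $k_*=O_\alpha(\gamma\Lambda)$. Summing a geometric series,
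$$\sum_{k\le k_*}D_k=O_\alpha(\gamma^{21}\Lambda u^{20\alpha}).$$
Adding (5) completes the proof. □

## B THE ONE-ROUND POTENTIAL

**Lemma 1 (Product of pool weights).** *Suppose $\max_j\Psi_j(p_t)\le0$, and each weight is multiplied by at most $\exp(\eta_hr_{h,t}+\eta_h^2r_{h,t}^2-\lambda\ell_{h,t})$. Let $W_c$ and $W_c^+$ be the total weights of pool $c$ before and after the round. Given the past, $A_t$ and $j_t$, the product $\prod_cW_c^+/W_c$ has mean at most 1.*

*Proof.* Write $(i,j)=(i_t,j_t)$, $r=r_B(p_t,j)$, $b=B_{ij}-M_{ij}$ and $\xi=\eta_hr+\eta_h^2r^2$. Set
$$X=\xi-\lambda\{b^2-2b(Y_t-M_{ij})\}.$$
The expression in braces equals $(Y_t-B_{ij})^2-(Y_t-M_{ij})^2$, and its absolute value is at most $\min\{1,2|b|\}$. Jensen's inequality gives $W_c^+/W_c\le\mathbb E_ce^X$.

Since $|X|\le1$, we have $e^X\le1+X+X^2$. Moreover $X^2\le2\xi^2+b^2/32$ and $\xi+2\xi^2\le\eta_hr+4\eta_h^2r^2$. Therefore
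$$\log\frac{W_c^+}{W_c}\le\mathbb E_c\Big[\eta_hr+4\eta_h^2r^2-\frac{b^2}{32}+2\lambda b(Y_t-M_{ij})\Big].$$
On summing over pools, the last term vanishes by the choice of $M$. The only remaining dependence on the sampled row is through $z_i=\sum_c\mathbb E_cb^2\in[0,N]$. Using $e^{-z/32}\le1-z/(64N)$ on $[0,N]$, we get
$$\sum_ip_{t,i}e^{-z_i/32}\le\exp\Big(-\frac1{64N}\sum_ip_{t,i}z_i\Big).$$
The mean of the product is thus at most $e^{\Psi_j(p_t)}\le1$. □

**Lemma 2 (Feasibility).** *In every round of Algorithm 1, $\min_p\max_j\Psi_j(p)\le0$.*

*Proof.* By convexity and the minimax theorem, it suffices to find, for each $y\in\Delta_m$, a strategy $p$ with $\sum_jy_j\Psi_j(p)\le0$. Write $\gamma=\gamma_k$. Apply Lemma 4 to the law of $B$ under the lead pool, obtaining $p$, $G$ and $\mathcal E$. Here $p_i\ge1/(2\gamma)$, and the lead average of $\sum_{ij}y_j(B_{ij}-M_{ij})^2$ is $\mathcal E/2$.

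By (6), the average of the bracket in (3) over $y$ and the lead pool is at most
$$\gamma^{-20}(-\gamma^{-5}G+\gamma^{17}\mathcal E)-\frac{\mathcal E}{512\gamma}\le-\gamma^{-25}G-\gamma^{-3}\mathcal E .$$
By (7), the $y$-average for a reserve game in $\mathcal G_{\hat\gamma}$ is at most
$$\hat\gamma^{-26}\big(\gamma G+\hat\gamma^{13}(\mathcal E+\hat{\mathcal E})\big)-\frac{\hat{\mathcal E}}{256\gamma}\le\gamma^{-25}G+\gamma^{-13}\mathcal E .$$
Across the two pools, the lead has total probability at least 1 and the reserves have at most 1. The sum is nonpositive. □

## C A SECOND-ORDER RESPONSE

Fix $y\in\Delta_m$ and ignore the columns with $y_j=0$. For vectors indexed by columns, write $\langle a,b\rangle=\sum_jy_ja_jb_j$ and $\|a\|^2=\langle a,a\rangle$. The Euclidean norm is $\|\cdot\|_2$.

Given $B$ and $U$, let $g=B^U$, and let $\Pi$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection onto the row space of $g$. Define
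$$f=\Pi\mathbf 1=g^\top d,\qquad d\in\operatorname{range}(g).$$
Extended by zero, $d$ is supported on $U$, sums to zero, and satisfies $B^\top d=f$. For every $u$ supported on $U$ with sum zero, $B^\top u$ lies in the row space of $g$, so
$$u^\top By=\langle B^\top u,\mathbf 1\rangle=\langle B^\top u,f\rangle.\tag{P}$$

The next lemma is uniform in $y$, which is how we handle rarely played columns. Its first part is classical (see Ben-Tal & Teboulle, 1990). Wei (2005) studies related stability under rank-preserving perturbations.

**Lemma 3 (Stable projection).** *Let $B,B'$ be $\gamma$-conditioned on $U$, with associated vectors $f,d$ and $f',d'$. Put $\varepsilon^2=\sum_{i\in U}\sum_jy_j(B_{ij}-B'_{ij})^2$. Then $\|d\|_2\le\gamma^{3/2}$ and $\|f-f'\|\le\gamma^6\varepsilon$.*

*Proof.* If $g=0$, then $d=0$. Otherwise write the normal equations $g\operatorname{diag}(y)g^\top d=gy$ in orthonormal coordinates on $\operatorname{range}(g)$. By Cramer's rule and the Cauchy–Binet formula, $d$ is a convex combination of the solutions of $g_J^\top d_J=\mathbf 1$ over column bases $J$, with weights proportional to $\det(g_J)^2\prod_{j\in J}y_j$. Each has $\|d_J\|_2\le\gamma\sqrt n\le\gamma^{3/2}$.

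For the second claim, write
$$f-f'=\Pi(\mathbf 1-f')-(\mathrm{Id}-\Pi)(g'-g)^\top d'.$$
The last term has norm at most $\gamma^{3/2}\varepsilon$. For the first, put $w_j=y_j(1-f'_j)$. The normal equations give $g'w=0$. Centered columns have Euclidean norm at most $\sqrt n/2$, so $|w_j|\le\gamma^2y_j$.

Every kernel vector is a sum of at most $m$ kernel vectors that agree with it in sign and are supported on minimal dependent column sets (Rockafellar, 1969). Let $z$ be one such summand of $w$, with support $J$, and put $y_J=\min_{j\in J}y_j$. Sign agreement gives $|z_j|\le|w_j|$. For each $j\in J$, the columns of $g'$ in $J\setminus\{j\}$ are independent, so
$$\|z\|_2\le(1+\gamma\sqrt n/2)|z_j|\le\gamma^{3/2}|z_j|.$$
Hence $\|z\|_2\le\gamma^{7/2}y_J$. By Cauchy–Schwarz,
$$\|gz\|_2=\|(g-g')z\|_2\le\|z\|_2\,\varepsilon/\sqrt{y_J}\le\gamma^{7/2}\sqrt{y_J}\,\varepsilon .$$
The conditioning of $g_J$ supplies $\tilde z$ supported on $J$ with $g\tilde z=gz$ and $\|\tilde z\|_2\le\gamma^{9/2}\sqrt{y_J}\,\varepsilon$. Thus $\|\tilde z/y\|\le\gamma^{9/2}\varepsilon$, where the division is coordinatewise.

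Summing over the summands gives $\tilde w$ with $g\tilde w=gw$ and $\|\tilde w/y\|\le\gamma^{11/2}\varepsilon$. The vector $(w-\tilde w)/y$ is orthogonal to the row space of $g$. So $\Pi(\mathbf 1-f')=\Pi(\tilde w/y)$, and $\|f-f'\|\le(\gamma^{11/2}+\gamma^{3/2})\varepsilon\le\gamma^6\varepsilon$. □

**Lemma 4 (Quadratic response).** *Let $\nu$ be a finitely supported law of pairs $(B,I)$. Assume either that always $I=[n]$ and $B\in\mathcal G_\gamma$, or that always $B\in\mathcal G_\gamma(I)$. For any matrix $M$, put $q_i=\nu(i\in I)$ and*
$$\mathcal E=\sum_{i,j}y_j\,\mathbb E_\nu\big[(q_i+\mathbf 1\{i\in I\})(B_{ij}-M_{ij})^2\big].$$
*There are $G\ge0$ and $p\in\Delta_n$ with $p_i\ge q_i/(2\gamma)$ such that the vectors $r_B=r_B(p,\cdot)$ satisfy*
$$\mathbb E_\nu\big[\langle r_B,\mathbf 1\rangle+\gamma^{-6}\|r_B\|^2\big]\le-\gamma^{-5}G+\gamma^{17}\mathcal E.\tag{6}$$
*In the first case, every $\hat B\in\mathcal G_{\hat\gamma}$ with $\hat\gamma\ge\gamma$ also satisfies*
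$$\langle r_{\hat B},\mathbf 1\rangle+\tfrac1{32}\|r_{\hat B}\|^2\le\gamma G+\hat\gamma^{13}(\mathcal E+\hat{\mathcal E}),\qquad\hat{\mathcal E}=\sum_{i,j}y_j(\hat B_{ij}-M_{ij})^2.\tag{7}$$

*Proof.* For a pair $(B,I)$, fix a maximin strategy $x$ as in Definition 1. Put $v=v(B)$, $s=B^\top x-v\mathbf 1$ and $\bar s=\langle s,\mathbf 1\rangle$. The entries of $s$ lie in $[0,1]$, so $\|s\|^2\le\bar s\le1$.

Draw three independent pairs from $\nu$, distinguished by primes, and set $U=I\cup I'$. Form $f,f',f''$ and $d$ on this same set $U$; all three games are $\gamma$-conditioned on it. Let $\varepsilon$ and $\varepsilon''$ be the distances of Lemma 3 from $B$ to $B'$ and to $B''$. Comparing each matrix with $M$ and using independence gives
$$\mathbb E\varepsilon^2\le4\mathcal E,\qquad\mathbb E\varepsilon''^2\le6\mathcal E .$$

Set $\Gamma=\gamma^6$, $\theta=\gamma^{-4}$, $F=\|f\|$, and
$$p=\mathbb E[x+\theta d],\qquad G=\mathbb E[\bar s+F^2].$$
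The entries of $p$ sum to one, and $p_i\ge q_i/\gamma-2\theta\gamma^{3/2}q_i\ge q_i/(2\gamma)$.

*First moment.* Directly from the definitions,
$$B^\top(x-x')=s-s'+(v-v')\mathbf 1-(B-B')^\top x',$$
$$B'^\top(x-x')=s-s'+(v-v')\mathbf 1-(B-B')^\top x .$$
Pair the first line with $f$ and the second with $f'$, and subtract. By (P), the identity $\langle\mathbf 1,f\rangle=\|f\|^2$, and Lemma 3,
$$\begin{aligned}(x-x')^\top(B-B')y&\le\langle s-s',f-f'\rangle+\big|\|f\|^2-\|f'\|^2\big|+\varepsilon(\|f\|+\|f'\|)\\&\le(\sqrt{\bar s}+\sqrt{\bar s'})\Gamma\varepsilon+4\Gamma\varepsilon F+2\Gamma^2\varepsilon^2 .\end{aligned}$$
Both $B''^\top d$ and $f''$ are within $\Gamma\varepsilon''$ of $f$. Thus (P) also gives
$$d^\top B''y=\langle B''^\top d,f''\rangle\ge F^2-2\Gamma\varepsilon''F-\Gamma^2\varepsilon''^2\ge\tfrac12F^2-3\Gamma^2\varepsilon''^2 .$$
Since $v=x^\top By-\bar s$ and the first two draws are exchangeable,
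$$\mathbb E_\nu\langle r_B,\mathbf 1\rangle=-\mathbb E\bar s+\tfrac12\mathbb E(x-x')^\top(B-B')y-\theta\,\mathbb Ed^\top B''y .$$
Insert the two bounds. Then use $\sqrt{\bar s}\,\Gamma\varepsilon\le(\bar s+\Gamma^2\varepsilon^2)/2$ and $2\Gamma\varepsilon F\le\theta F^2/4+4\Gamma^2\varepsilon^2/\theta$ to obtain
$$\mathbb E_\nu\langle r_B,\mathbf 1\rangle\le-\frac\theta4G+\Big(6+\frac{16}\theta+18\theta\Big)\Gamma^2\mathcal E\le-\frac\theta4G+20\gamma^{16}\mathcal E.\tag{8}$$

*Second moment.* We have $v-v'=(x-x')^\top By+x'^\top(B-B')y-\bar s+\bar s'$. The entries of $B^\top(x-x')$ lie in $[-1,1]$, so (P) yields
$$|v-v'|\le F+\varepsilon+\sqrt{\bar s}+\sqrt{\bar s'}.\tag{9}$$
As $r_{B'}(x,\cdot)=(v'-v)\mathbf 1-s+(B-B')^\top x$, it follows that
$$\|r_{B'}(x,\cdot)\|^2\le10(\bar s+\bar s'+F^2+\varepsilon^2).$$
Also $\|B''^\top d\|^2\le2F^2+2\Gamma^2\varepsilon''^2$. Jensen's inequality applied to $p=\mathbb E[x+\theta d]$ now gives
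$$\mathbb E_\nu\|r_B\|^2\le2(20G+40\mathcal E)+2\theta^2(2G+12\Gamma^2\mathcal E)\le\gamma G+\gamma^5\mathcal E.\tag{10}$$
Since $\gamma\ge100$, (8) and (10) imply (6).

*An outside game.* Now $U=[n]$. Give hats to the objects attached to $\hat B$, write $\hat r=r_{\hat B}$, and put $\beta=\langle\hat s,\mathbf 1\rangle$. Since $\hat B^\top(\hat x-p)=\hat s+\hat r$, (P) gives
$$\langle\hat r,\mathbf 1\rangle=-\beta+\langle\hat s+\hat r,\hat f\rangle\le-\tfrac12\beta+9\hat F^2+\tfrac1{32}\|\hat r\|^2 .$$
Let $\hat\varepsilon$ be the distance from $\hat B$ to $B\sim\nu$. We have $\|\hat r-r_B\|\le|\hat v-v|+\hat\varepsilon$. Inequality (9) used no conditioning, so it applies to $B$ and $\hat B$ and gives
$$\|\hat r\|^2\le8(\|r_B\|^2+\bar s+\beta+F^2+\hat\varepsilon^2).$$
Lemma 3 at level $\hat\gamma$ gives $\hat F\le F+\hat\gamma^6\hat\varepsilon$. The left side of (7) is therefore at most
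$$18F^2+18\hat\gamma^{12}\hat\varepsilon^2+\tfrac12\big(\|r_B\|^2+\bar s+F^2+\hat\varepsilon^2\big).$$
Average over $B$, using (10) and $\mathbb E\hat\varepsilon^2\le\mathcal E+2\hat{\mathcal E}$, to obtain (7). □

## D APPROXIMATION AND CONCENTRATION

Recall that $a_{h,t}=\mathbb E_h\|A_t-B\|_{\max}^2$.

**Lemma 5 (A good forecaster).** *For every sequence $B_{1:T}$ in a class $\mathcal G$, some forecaster $h$ for $\mathcal G$ satisfies, on every path and every time interval $\mathcal T$,*
$$\log\frac1{\pi_h}\le3\Lambda,\qquad\sum_{t\le T}a_{h,t}\le72\Lambda,\qquad\sum_{t\in\mathcal T}\{r_{A_t}(p_t,j_t)-r_{h,t}\}\le75\Lambda .$$

*Proof.* Take a partition attaining $\mathcal C$. On an interval of length $L$, choose $Z$ within $1/L$ of its first matrix, and choose $\tilde B_t\in\mathcal N$ within $T^{-2}$ of $B_t$. Since $\sigma_L\ge1/L\ge1/T$, the matrices $\tilde B_t$ lie in the cell of $(L,Z)$ and have variation at most $3\sigma_L$ on the interval. These blocks define $h$.

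There are at most $(L+1)^{nm}$ blocks of length $L$, and $\sum_L1/(L(L+1))=1$. So the products (2) sum to at most the probability that a renewal process hits $T$, and normalizing only increases them. Hence $\log(1/\pi_h)\le(nm+2)\mathcal C\le3\Lambda$.

Every matrix in the cell is within $6\sigma_L$ of $B_t$. Thus $a_{h,t}\le2\|A_t-B_t\|_{\max}+72\sigma_L^2$, which proves the second bound.

For the third, put $u_t=(\tilde B_t,v(\tilde B_t))\in\mathcal P$ and $D=6\sigma_L\sqrt{nm+1}$. The value is 1-Lipschitz in the max norm. So $\mathcal P$ has diameter at most $D$, and the path $u_t$ has length at most $D/2$ within the block. Projection is nonexpansive and $\|\nabla_t\|_2^2\le2$, so
$$\langle\nabla_t,u_t-z_t\rangle\le\frac{\|z_t-u_t\|_2^2-\|z_{t+1}-u_t\|_2^2}{2\sigma_L^2}+\sigma_L^2 .$$
Replacing $u_t$ by $u_{t+1}$ changes a squared distance by at most $2D\|u_{t+1}-u_t\|_2$. Over any subinterval of the block, the sum is therefore at most
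$$D^2/\sigma_L^2+L\sigma_L^2\le73nm\log(eL).$$
Finally, $r_{A_t}(p_t,j_t)\le\langle\nabla_t,u_t\rangle+2\|A_t-B_t\|_{\max}+2T^{-2}$. Sum over the blocks that meet $\mathcal T$. □

**Lemma 6 (Square loss).** *Let $h,h'$ be forecasts fixed before round $t$; the point forecast $M$, whose excess loss is zero, is allowed. Then $\exp\{\lambda(\ell_{h,t}-\ell_{h',t}-2a_{h,t})\}$ has conditional mean at most 1.*

*Proof.* By Jensen's inequality, it suffices to treat point forecasts. Condition on $A_t,i_t,j_t$. Let $b,b'$ be the two forecasts of the sampled entry, and let $a$ be its true value. The loss difference is $(a-b)^2-(a-b')^2+2(Y_t-a)(b'-b)$. Hoeffding's lemma gives
$$\mathbb Ee^{2\lambda(Y_t-a)(b'-b)}\le e^{\lambda^2(b-b')^2/2}\le e^{\lambda\{(a-b)^2+(a-b')^2\}}.$$
The claim follows from $(a-b)^2\le a_{h,t}$. □

## E PROOF OF THEOREM 2

**The learner.** Set $N=2^n$, $\eta=\gamma^{-22}$ and $Q=17K$. Use one pool for each nonempty $I$, consisting of the forecasters for $\mathcal G_\gamma(I)$. Let $R_h$ and $\mathcal L_h$ be the running sums of $r_{h,t}$ and $\ell_{h,t}$. Define
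$$\varphi(R)=\begin{cases}\eta R,&R\ge0,\\-Q\log(1-\eta R/Q),&R<0,\end{cases}$$
$$u_h=\pi_he^{-\lambda\mathcal L_h},\qquad w_h=u_he^{\varphi(R_h)},\qquad\eta_h=\varphi'(R_h).$$
A forecaster that credits the learner with a large surplus thus has a small rate and asks for little exploration.

Before each round, permanently discard every $h$ with
$$u_h<e^{-Q}\Big(1+\sum_{h'}u_{h'}\Big).$$
The sum runs over the original pool of $h$, including discarded members. A pool without survivors is closed. Play by (3), using the survivors of the open pools. If every pool is closed, play uniformly and set $M=0$.

**Rates within a pool.** Let $h_*$ be a survivor with the largest rate in pool $c$. Since $\varphi'=\eta\exp(\min\{\varphi,0\}/Q)$, a survivor with $\eta_h<\eta_{h_*}/e$ has $\varphi(R_h)<\varphi(R_{h_*})-Q$. The total weight of such survivors is at most
$$e^{\varphi(R_{h_*})-Q}\sum_{h'}u_{h'}\le w_{h_*}.$$
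They hold at most half of the pool's weight. Therefore $\bar\eta_c:=\mathbb E_c\eta_h\ge\eta_{h_*}/6$.

**Feasibility.** Fix $y$, and put $H=\sum_c\bar\eta_c\le N\eta$. Let $I_c$ be the support attached to pool $c$. Apply Lemma 4 to the law of $(B,I_c)$ defined by $\mathbb E_\nu[\cdot]=H^{-1}\sum_c\mathbb E_c[\eta_h\,\cdot\,]$. The first two terms of $\sum_jy_j\Psi_j(p)$ total at most
$$H\gamma^{17}\mathcal E=\gamma^{17}\sum_{i,j}y_j\sum_c\mathbb E_c\big[\eta_h(q_i+\mathbf 1\{i\in I_c\})(B_{ij}-M_{ij})^2\big].$$
If $i\in I_c$, then $\eta_h\le6\bar\eta_c\le6Hq_i$. In all cases,
$$\eta_h(q_i+\mathbf 1\{i\in I_c\})\le7N\eta q_i\le14N\gamma\eta\,p_i .$$
Because $N\le\gamma$, we have $14N\gamma^{18}\eta\le1/(64N)$, and the third term of (3) cancels this bound. The minimax theorem gives $\max_j\Psi_j(p_t)\le0$.

**Potential.** Away from zero, $0\le\varphi''\le\varphi'^2/Q$. Over a unit interval, $\varphi'$ changes by a factor of at most $e^{\eta/Q}$. Hence $\varphi(R_h+r)-\varphi(R_h)\le\eta_hr+\eta_h^2r^2$ for $|r|\le1$, and Lemma 1 applies.

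Let $W_c(0)=1$. Let $W_c(t)$ be the updated total weight of the members of $c$ that took part in round $t$, or $W_c(t-1)$ if the pool was closed. Discarding members only lowers the weight of an open pool. Thus $\prod_cW_c(t)$ is a supermartingale, and it stays at most $2/\delta$ with probability at least $1-\delta/2$.

After a round, every participant has $u_h\ge e^{-Q-1}$ and $\varphi(R_h)\ge-Q\log(1+T)$. So, for all $c$ and $t$,
$$\log W_c(t)\ge-3Q\log(1+T).\tag{11}$$

**The good forecaster survives.** By Lemma 6, the sum over all pools and their members of
$$\pi_h\exp\Big(\lambda\mathcal L_h-2\lambda\sum_ta_{h,t}\Big)\Big(1+\sum_{h'}u_{h'}\Big)$$
is a supermartingale started below $2N$. With probability at least $1-\delta/2$, it stays at most $4N/\delta\le e^{2\Lambda}$. The forecaster of Lemma 5 then satisfies
$$1+\sum_{h'}u_{h'}\le e^{2\Lambda}\pi_h^{-2}e^{9\Lambda}u_h\le e^{17\Lambda}u_h .$$
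If $\Lambda\le K$, it is never discarded. Applying (11) to the other pools,
$$\varphi(R_h)\le Q+1+\log(2/\delta)+3NQ\log(1+T)\le6NQ\log(1+T).$$
Thus $R_h\le102\gamma^{23}K\log(1+T)$ at all times. Lemma 5 adds at most $75K$. □

## F PROOF OF PROPOSITION 1

(a) A fixed game has finitely many submatrices, so the nonzero singular values in Definition 1 are bounded below. So are the positive entries of a fixed maximin strategy.

(b) Let $g=A^{[n]}$. Since $Ay^\star=v(A)\mathbf 1$, we have $gy^\star=0$. Write any vector as $w=ay^\star+w'$ with $\mathbf 1^\top w'=0$. Then $Aw'-b\mathbf 1=gw$ for some scalar $b$. The definition of $\kappa$ gives $\|w'\|_\infty\le\kappa\|gw\|_2$.

The distance from $w$ to $\ker g$ is therefore at most $\kappa\sqrt n\|gw\|_2$, which handles the full column set. If $w_j=0$ for some $j$, then $|a|\le\|w'\|_\infty/\tau$, so $\|w\|_2\le(\sqrt n+1/\tau)\kappa\|gw\|_2$. This handles proper column sets. Finally, $n\le1/\tau$ and $n\le1/\rho$.

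(c) Constant pieces are calm. The first bound follows from concavity of the logarithm and monotonicity of $S\log(eT/S)$ for $S\le T$.

For the second, choose maximal calm intervals from left to right. Every interval except the last, when extended by one round, has variation above $\sigma_{L+1}\ge\sigma_L/\sqrt2$. These extensions use disjoint increments, so $\sum\sigma_L\le\sqrt2V$ over those intervals. Since $\log(eL)=\sigma_L^{2/3}L^{1/3}\log^{2/3}(eL)$, Hölder's inequality bounds their cost by $(\sqrt2V)^{2/3}T^{1/3}\log^{2/3}(eT)$. The last interval costs at most $\log(eT)$. □

## G PROOF OF THEOREM 3

**Part (a).** Index rows and columns by $\pm1$. Use Bernoulli payoffs with means
$$A(a)_{ij}=\tfrac12+\tfrac14(i-a)j,\qquad|a|\le w\le\tfrac14 .$$
The value is $1/2$, and the maximin strategy has probabilities $(1\pm a)/2$. The centered columns are $\pm\frac14(1,-1)^\top$, so $A(a)\in\mathcal G_{100}$.

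Split time into $b$ blocks, each of length at least $T/(2b)$. For each block, draw $a$ independently with density $w^{-1}\cos^2(\pi a/(2w))$ on $[-w,w]$. This prior has Fisher information $\pi^2/w^2$.

Define the opponent recursively. Let $\hat a_t$ be the posterior mean of the current $a$ given the learner's observations before round $t$, and draw $j_t$ with mean $a-\hat a_t$. Let $\bar p_t$ be the mean of $p_t$. Given those observations, $p_t$ is independent of $a$. The expected regret in round $t$ is therefore
$$\tfrac14\mathbb E[(a-\bar p_t)(a-\hat a_t)]=\tfrac14\mathbb E(a-\hat a_t)^2 .$$

Condition on the history before the block. The learner's factors in the likelihood do not depend on $a$. Each column contributes Fisher information at most $4/3$, and each payoff at most $16/39$. Thus $u$ rounds contribute at most $2u$.

The van Trees inequality (Gill & Levit, 1995) bounds the Bayes squared error below by the reciprocal of the prior information plus the expected sample information. It applies because the likelihood is smooth and the prior vanishes at its endpoints. A block of length $L$ therefore costs at least
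$$\frac14\sum_{u=0}^{L-1}\frac1{2u+\pi^2/w^2}\ge\frac18\log\Big(1+\frac{2Lw^2}{\pi^2}\Big).$$

Taking $b=S$ and $w=1/4$ proves the first claim. For the second, take $b=\lceil T^{1/3}V^{2/3}\rceil$ and $w=\frac14\sqrt{b/T}$. The variation is at most $(b-1)w/2\le V$, and each block costs at least a universal positive constant.

**Part (b).** Use Bernoulli payoffs. For $0<\zeta\le1/4$, let
$$B=\begin{pmatrix}\frac12&1\\[2pt]\frac14&1\end{pmatrix},\qquad A_\zeta=\begin{pmatrix}\frac12&\frac{2-5\zeta}{4(1-\zeta)}\\[2pt]\frac14&1\end{pmatrix},\qquad A'=\begin{pmatrix}\frac12&\frac34\\[2pt]\frac34&\frac12\end{pmatrix}.$$
The last two games have unique, fully mixed equilibria, with values $\frac12-\frac\zeta4$ and $\frac58$. Let $P$ be the law of play in the fixed game $B$ against column 1. Under $P$, the regret is $R_T=\frac14\sum_tp_{t,2}$.

Consider a window $(L,L']$ with $L\ge T^{2/3}$ and $L'=\lceil(1+8\zeta)L\rceil\le T$. Let $X$ be the sum of $p_{t,2}$ over the window, and let $E=\{X\le(L'-L)/4\}$.

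Define an alternative law $P'$ as follows. The game is $A_\zeta$ through round $L$ and $A'$ afterwards. The opponent plays column 1 through round $L'$ and then best-responds, so later rounds have nonnegative regret. On $E$, the regret under this alternative is at least
$$-\frac{\zeta L}4+\frac{L'-L}{16}\ge\frac{\zeta L}4>\sqrt T$$
for large $T$. Hence $P'(E)\le1/T$.

If $\mathbb E_PX\le(L'-L)/8$, Markov's inequality gives $P(E)\ge1/2$. Through round $L'$, the relative entropy of the learner's observations under $P$ with respect to $P'$ is $\frac12\log3\cdot\mathbb E_PX\le\mathbb E_PX$. Data processing then gives
$$\mathbb E_PX\ge\tfrac12\log T-\log2 .$$
If instead $\mathbb E_PX>(L'-L)/8\ge\zeta T^{2/3}$, the same bound holds for large $T$.

There are at least $(1-o(1))\log T/(27\zeta)$ disjoint windows. Therefore
$$\liminf_{T\to\infty}\frac{\mathbb E_PR_T}{\log^2T}\ge\frac1{216\zeta}.$$
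Letting $\zeta\downarrow0$ proves the first claim. The second follows from $\zeta=1/4$, because $A_{1/4},A'\in\mathcal G_{100}$ and $B\in\mathcal G_{100}(\{1\})$.

**Part (c).** We adapt the hidden-window argument of Garivier & Moulines (2011). The maximin set is convex, so some row $i$ has zero mass in every maximin strategy. By strict complementarity (Goldman & Tucker, 1956), there is a minimax column strategy $y$ with $(Ay)_i=v(A)-\Delta$ for some $\Delta>0$. Let $A'$ be $A$ with row $i$ replaced by ones. Payoffs are noiseless, and columns are drawn independently from $y$.

If the learner plays row $i$ at least $\sqrt T/4$ times in expectation in the fixed game $A$, its expected regret there is at least $\Delta\sqrt T/4$.

Otherwise, among $\lfloor\sqrt T\rfloor$ disjoint windows of length $\lfloor\sqrt T\rfloor$, one contains no play of $i$ with probability at least $1/2$. Switch to $A'$ at the start of that window. The observations are unchanged until row $i$ is next played, so this probability is also unchanged. Since $v(A')=1$, each round of the window has expected regret at least $(1-v(A))/2$. All other rounds have nonnegative expected regret. The total is at least $(1-v(A))\lfloor\sqrt T\rfloor/2$. □
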